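# Nearest Neighbors Are Hard to Beat: Exact Limits of Voting in the Latent Source Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor classification of time series is notoriously difficult to improve on. We prove a theorem to this effect in the latent source model of Chen, Nikolov and Shah. The competitors are all *voting rules of order $D$*: every group of at most $D$ training examples casts an arbitrary real vote, and the sign of the total is the prediction. For general source priors and noise mechanisms, we give a likelihood-ratio condition under which every such rule has error at least $1/2-o(1)$. For Gaussian sources the condition is sharp. With about $m$ sources, $m^{1+\alpha}$ training series ($0\le\alpha<1$) and a small signal fraction $\rho$, voting of fixed order $D$ becomes possible after exactly $(2+o(1))\,c(\alpha)\log m/((D+1)\rho^2)$ time steps, for an explicit $c(\alpha)$. The lower bound extends to orders polynomial in $m$. Among rules of order one, nearest-neighbor classification is optimal precisely when $\alpha\le 1/3$, and weighted majority voting stays optimal at least up to $\alpha=1/2$. Our lower bounds concern the misclassification probability itself, so they apply to all polynomial threshold functions of the given degree.

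## 1 Introduction

Suppose that a time series is streaming in and we want its label as early as possible. The simplest approach is to compare it with labeled examples and copy the label of the closest one. Experience has long suggested that more elaborate classifiers gain little over this approach [17].

Chen, Nikolov and Shah [4] proposed a model in which to study this phenomenon. Every time series is a noisy copy of one of $m$ unknown latent sources, and the training data contain many copies of each source. They analyzed nearest-neighbor classification and a smoothed version of it, weighted majority voting. An upper bound for these classifiers, however, cannot explain why others fail to do better. That takes a lower bound. It must also be a lower bound against a restricted class, since an exhaustive search for the sources can predict much earlier (Section 3).

The usual restricted class is that of low-degree polynomials, for which lower bounds are known in clustering [3, 8]. These bounds control the mean squared error of a polynomial and leave its *sign* uncontrolled. The distinction matters here, because weighted majority voting takes the sign of a sum of very heavy-tailed votes. Ruling out thresholded polynomials is a recognized difficulty [16].

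**Our contributions.** We bound the misclassification probability of every rule in which committees of at most $D$ training examples cast votes. The votes need no smoothness, boundedness or moments. The bound applies to general priors on sources and general ways of distorting them, including random shifts and time warps. Its hypothesis involves only the time series generated by a single source.

For Gaussian sources we obtain the exact time, including the constant, at which voting of each fixed order starts to work. This covers training sets of size $m^{1+\alpha}$ for every $0\le\alpha<1$. Committees of size $D$ predict $(D+1)/2$ times earlier than the best single-example votes, and no earlier. Thus no fixed order gains more than a constant factor over nearest neighbors, although unrestricted classifiers can gain an unbounded factor. We also identify a range of $\alpha$ in which weighted majority voting provably predicts earlier than nearest neighbors, an advantage that [4] observed experimentally. Finally, our lower bound shows that the guarantee claimed in [4, Theorem 4] is false.

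**Outline.** Section 2 defines the classifiers. Section 3 presents the model and the results and compares them with earlier work. Proofs are in Appendices A–D.

## 2 Weighted Majority Voting and Committee Voting

We observe the first $T$ steps of a test series $X_0$ with unknown label $\ell_0\in\{\pm1\}$. We also have $n$ training examples $Z_i=(X_i,\ell_i)$.

**Weighted majority voting.** This rule predicts the sign of $\sum_i\ell_i\exp(-\gamma\|X_i-X_0\|^2)$. Letting $\gamma\to\infty$ gives the nearest-neighbor classifier.

**Committee voting.** A *voting rule of order $D$* computes a score

$$f=\sum_{I\subseteq[n],\ |I|\le D}g_I\big(X_0;(Z_i)_{i\in I}\big)$$

and predicts $+1$ if $f\ge0$ and $-1$ otherwise. The $g_I$ are arbitrary real-valued measurable functions. We call each $I$ a *committee*.

Weighted majority voting has order one with any similarity measure, including dynamic time warping. Majority vote among the $k$ nearest neighbors is a limit of rules of order $k$. Kernel least squares trained by $D$ steps of gradient descent, from zero and with preset step sizes, has order $D$. So does the sign of any degree-$D$ polynomial in arbitrary features of the individual examples. Our lower bounds are uniform over rules, so they also hold for randomized rules and for pointwise limits.

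## 3 The Latent Source Model and Theoretical Limits

Fix a prior on sources and, for each source $v$, a distribution $P_v$ on observed time series. The data are generated as follows.

1. Draw $m'=1+\mathrm{Bin}(2m,1/2)$ sources independently from the prior. Give each an independent uniform label.
2. For each $i=0,1,\dots,n$ independently, pick one of these sources $v$ uniformly at random, draw $X_i\sim P_v$, and give it the label of $v$.

Thus there are $m+O(\sqrt m)$ sources. As in [4], the classifier is not told their exact number, and our proof uses this. It may know $m$, the prior and the map $v\mapsto P_v$.

Let $\bar P$ be the law of one series from a random source. Let $\Lambda(x_0,\dots,x_j)$ be the density, relative to $\bar P^{\otimes(j+1)}$, of $j+1$ series from a *common* random source. We assume that these densities exist.

Call the model *$(D,\lambda,\delta)$-faint* if there is a set $\mathcal U$ with $\bar P(\mathcal U)\ge1-\delta$ and the following property. Fix any $x\in\mathcal U$, draw a source from the posterior given $x$, and draw $s\sim\mathrm{Bin}(n,2/m)$ series $X_1,\dots,X_s$ from it. Then with probability at least $1-\delta/D$,

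$$X_1,\dots,X_s\in\mathcal U\qquad\text{and}\qquad\sum_{I\subseteq[s],\ 1\le|I|\le D}\lambda^{-|I|}\Lambda(x,X_I)\le1.\tag{1}$$

Informally, $m^{-|I|}\Lambda(x,X_I)$ measures the odds that committee $I$ shares its source with $x$. The first theorem says that voting fails when these odds are small in total, even for the committees that really do share that source.

**Theorem 1.** *(Lower bound for every voting rule)* There is an absolute constant $C$ with the following property. Let $D,\lambda\ge1$ and $0<\delta\le1/8$. If the model is $(D,\lambda,\delta)$-faint and

$$m\ge\lambda\big(D\log(n+m)/\delta\big)^C,$$

then every voting rule of order $D$ misclassifies $X_0$ with probability at least $\frac12-5\delta$.

**Exact thresholds.** In the *Gaussian model*, sources are $V\sim\mathcal N(0,I_T)$, and a series from $V$ is $\sqrt\rho\,V+\sqrt{1-\rho}\,E$ with fresh noise $E\sim\mathcal N(0,I_T)$. Let $m\to\infty$ with

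$$n=m^{1+\alpha+o(1)},\qquad \frac nm\to\infty,\qquad D\rho\to0,\qquad\frac{(D+1)\rho^2T}{2\log m}\to\tau,\tag{2}$$

where $\alpha\in[0,1)$ and $\tau>0$. The training size $n=\Theta(m\log m)$ of [4] corresponds to $\alpha=0$. Define

$$c_{NN}(\alpha)=2\big(\sqrt{1+\alpha}-\sqrt\alpha\big)^2,\qquad c(\alpha)=\begin{cases}c_{NN}(\alpha)&\text{if }\alpha\le1/3,\\1-\alpha&\text{if }\alpha>1/3.\end{cases}$$

**Theorem 2.** *(Exact threshold for committee voting)* Consider the Gaussian model under (2).

(a) If $\tau<c(\alpha)$, there is $\eta=\eta(\alpha,\tau)>0$ such that, provided $D\le m^\eta$, every voting rule of order $D$ has error at least $\frac12-5m^{-\eta}$ for all large $m$.

(b) If $\tau>c(\alpha)$ and $D$ is fixed, an explicit voting rule of order $D$ has error tending to $0$.

**Theorem 3.** *(Nearest neighbors versus weighted majority voting)* Take $D=1$ in (2), and rescale every series to have norm $\sqrt T$.

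(a) The nearest-neighbor error tends to $0$ if $\tau>c_{NN}(\alpha)$, and to $1/2$ if $\tau<c_{NN}(\alpha)$.

(b) If $\alpha\le1/2$ and $\tau>c(\alpha)$, weighted majority voting with a suitable $\gamma$ has error tending to $0$.

So for $\alpha\le1/3$, no choice of similarity measure or weights improves on nearest neighbors, even by a constant factor. For $\alpha>1/3$ we have $c(\alpha)<c_{NN}(\alpha)$, and pooling many votes is strictly better.

Theorem 2(a) persists under the time shifts of [4] when $\Delta_{\max}=o(T)$. Indeed, shifted data can be simulated by cutting unshifted series of length $T+3\Delta_{\max}$ at independent random offsets, and this does not raise the order of a rule.

**Comparison with learning the latent sources.** Suppose that $\alpha>0$ and $\rho=m^{-o(1)}$. At $T=C'\log m/\rho$ with $C'$ large, the classifier that knows the sources has vanishing error. The two class densities can be learned to total variation $\varepsilon$ from $\widetilde O(mT/\varepsilon^2)$ examples [1]. An unrestricted classifier therefore succeeds at this $T$, which is earlier than any fixed-order vote by a factor of order $1/\rho$.

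Theorem 4 of [4], restated in [5], claims that nearest neighbors and weighted majority voting already succeed in this situation. It asks only that $n>m\log(4m/\delta)$, and that $T$ and the squared distances between sources (in noise units) exceed certain constant multiples of $\log(4n^2/\delta)$. Take $n=\lceil3m\log m\rceil$, $\rho=1/\log m$ and $T=\lfloor\log^3m\rfloor$. The squared distances are $(2+o(1))\log^2m$, so those hypotheses hold with high probability for $\delta=1/4$. But $\tau=1<c(0)$, so both classifiers have error at least $1/2-o(1)$. The argument in [4] writes the test series as a training series plus a difference of two noise signals. It then treats that difference as independent of the training data, which it is not.

**Comparison with existing lower bounds.** The closest results are the clustering bounds of Even, Giraud and Verzelen [8] and of Carpentier and Verzelen [3]. For $n\le m^2$, they show that degree-$D$ polynomials in the coordinates have essentially trivial mean squared error when $\rho^2T\le D^{-C}$. This identifies the scale of distance-based methods up to polylogarithmic factors. Theorem 2 allows labels and arbitrary functions of each series, bounds the probability of error, and finds the exact constant and dependence on the order. Those papers also treat $n>m^2$, which we do not. Like them, we make no claim about all polynomial-time algorithms.

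Diakonikolas, Kane, Liu and Pittas [6] proved the first lower bounds for polynomial threshold tests, for problems with a standard Gaussian null distribution. Our problem has no such null distribution, since every training example belongs to a hidden cluster. Mean-square bounds for functions of few coordinates at a time are studied in [12].

Our proofs borrow several ideas. The main external input is the recent proof of the asymptotic Gotsman–Linial conjecture [14]. From it we derive a hypercube analogue of the Gaussian derivative bounds of Kane [10] and Kelley and Meka [11]. Our second-moment step is in the spirit of [13]. Clique counts were used for models with many communities in [2]. The function $c(\alpha)$ is a reparametrization of the detection boundary of Ingster [9] and Donoho and Jin [7].

## A Proof of Theorem 1

We show that the score barely changes when all training examples from the test series' source are replaced. If it did change, a polynomial on a hypercube built from the score would have many large derivatives. The following lemma, proved in Appendix D, rules this out. Write $\partial_ip(x)=p(x^{i\to1})-p(x^{i\to0})$.

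**Lemma 4.** Let $p:\{0,1\}^N\to\mathbb R$ have degree at most $d$, with $d\geq1$, and let $x$ be uniform. Let $R_1,\dots,R_k\subseteq[N]$ be independent random sets, each containing each coordinate independently with probability $\varepsilon$. Except with probability $O(kd\,\varepsilon^{1/12}\log^{3/2}(2N))$,

$$\sum_{(i_1,\dots,i_j)\in R_1\times\dots\times R_j}\big(\partial_{i_1}\cdots\partial_{i_j}p(x)\big)^2\le p(x)^2\qquad\text{for all }j\le k.$$

We work with labeled examples throughout. The likelihood ratio of $j+1$ examples is $2^j\Lambda$ if their labels agree and $0$ otherwise. After doubling $\lambda$, faintness therefore holds for examples. We keep the symbols $\bar P,\Lambda,\mathcal U$ and ignore null sets.

Set

$$h=\lceil8\log(30n/\delta)\rceil,\quad\varepsilon=\Big(\frac{\delta}{D\log(n+m)}\Big)^{C_1},\quad K=\frac{256D}{\varepsilon^2},\quad\kappa=\frac{16D\lambda}{\delta m},$$

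where $C_1$ is a large absolute constant. Choosing $C$ much larger than $C_1$ ensures that

$$D^3K\lambda/(\delta^2m)\ \text{ is below any absolute constant we need.}\tag{3}$$

**Step 1: A coupling.** Draw the test source, the test example $Z_0$, and a pool of $2m$ further labeled sources. Call pool source $j$ *active* if $u_j=1$, where $u\in\{0,1\}^{2m}$ is uniform.

Give each slot $i\in[n]$ an infinite list of independent *candidates*. Candidate $t$ consists of a uniformly chosen pool source, an example drawn from that source, and a uniform bit $b_{it}$. It is *enabled* if $b_{it}=1$. The *occupant* of the slot is its first enabled candidate with an active source. The occupants' examples form the *background*.

Now overwrite each slot, independently with probability $1/(|u|+1)$, by a fresh example from the test source. The result has exactly the law of the training data.

The score of the background is independent of $\ell_0$, so its sign is wrong with probability $1/2$. It suffices to show that overwriting changes the sign with probability at most $5\delta$. We may assume that the background score is almost surely nonzero. Otherwise, add a positive constant to $f$ that avoids the countably many atoms, and let it decrease to zero.

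Let $\mathcal G$ consist of $Z_0$, $u$ and the background. Except with probability $2\delta$,

$$m/2\le|u|\le3m/2\quad\text{and}\quad Z_0\in\mathcal U.\tag{4}$$

We condition on a value of $\mathcal G$ satisfying (4), except where stated otherwise. Let $M=2m-|u|$ and $p_0=M/(4m)\ge1/8$.

**Step 2: Patches and their families.** A *patch* is a set of (slot, example) pairs with distinct slots. Let $F(A)$ be the score after the background is overwritten by patch $A$, and put

$$a(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(B).$$

Then $F(A)=\sum_{B\subseteq A}a(B)$, and $a(A)=0$ when $|A|>D$.

Define a measure $Q$ on patches by

$$\int g\,dQ=\sum_{I\subseteq[n]}p_0^{|I|}\int g\big(\{(i,z_i):i\in I\}\big)\prod_{i\in I}\bar P(dz_i).$$

Unions inside integrals are always restricted to disjoint slots. If a random patch $A$ has $Q$-density $\phi$, put $\hat\phi(H)=\int\phi(H\cup B)\,dQ(B)$. Then $\mathbb E\sum_{H\subseteq A}g(H)=\int g\hat\phi\,dQ$.

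Let $A$ be a patch of size at most $D$ with examples in $\mathcal U$. Its *parents* are its examples, except that the empty patch has the single parent $Z_0$. Say there are $k$ parents. The *family* $\Xi_A$ is the following random patch.

1. For each parent independently, draw a source from the posterior given that parent.
2. Independently assign each slot outside $A$ to at most one parent, each parent having probability $q=1/(|u|+k)\le2/m$.
3. Fill each assigned slot with a fresh example from its parent's source.

In particular, the true score has the law of $F(\Xi_\emptyset)$.

Let $\mathcal E_A$ be the event that (1) holds for every parent together with the examples assigned to it. Condition (1) is preserved by deleting examples, so $\mathbb P(\mathcal E_A)\ge1-\delta$. Let $\mathcal H_A$ be the event

$$\sum_{\emptyset\ne B\subseteq\Xi_A}|a(A\cup B)|>\tfrac12|a(A)|.$$

Call $A$ *stable* if $\mathbb P(\mathcal E_A\cap\mathcal H_A)\le\delta$. Patches of size $D$ are stable. If the empty patch is stable, overwriting changes the sign with probability at most $2\delta$. It remains to prove the unconditional bound

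$$\mathbb P\big(\text{(4) holds and }\emptyset\text{ is unstable}\big)\le\delta.\tag{5}$$

We need two estimates on families. For $1\le|B|\le D$, define $\iota_A(B)$ by

$$\mathbb E\Big[\mathbf 1_{\mathcal E_A}\sum_{B\subseteq\Xi_A}g(B)\Big]=\int g\,\iota_A\,dQ.$$

Explicitly,

$$\iota_A(B)=(q/p_0)^{|B|}\sum_\pi\Lambda_\pi(B)\,e_\pi(B).$$

Here $\pi$ ranges over the at most $D^{|B|}$ assignments of the members of $B$ to parents. The factor $\Lambda_\pi(B)$ is the product over parents of the likelihood ratio of that parent and its assigned members. The factor $e_\pi(B)$ is the probability of $\mathcal E_A$ given that $B$ occurs with assignment $\pi$.

If $e_\pi(B)>0$, then (1) gives $\Lambda_\pi(B)\le\lambda^{|B|}$. Since $q/p_0\le16/m$,

$$\iota_A(B)\le(16D\lambda/m)^{|B|}.\tag{6}$$

Next apply Cauchy–Schwarz to the sum over $\pi$. Whenever $16Dy\lambda\le m$,

$$\int_{1\le|B|\le D}y^{|B|}\iota_A^2\,dQ\le\mathbb E\Big[\mathbf 1_{\mathcal E_A}\sum_{\substack{B\subseteq\Xi_A\\1\le|B|\le D}}\Big(\frac{16Dy}m\Big)^{|B|}\Lambda_\pi(B)\Big]\le\Big(1+\frac{16Dy\lambda}m\Big)^D-1.\tag{7}$$

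In the middle expression $\pi$ is the actual assignment. The last step bounds the sum by a product over parents and uses (1).

**Step 3: Growing a patch until it is stable.**

**Lemma 5.** Let $A$ have examples in $\mathcal U$ and $a(A)\ne0$. There is a random patch $S$, on slots outside $A$ and with $Q$-density $\phi_A$, such that:

(i) $A\cup S$ is stable, has examples in $\mathcal U$, and has $a(A\cup S)\ne0$;

(ii) $\hat\phi_A(H)\le((D-|A|)\kappa)^{|H|}$ for all $H$;

(iii) $\displaystyle\int K^{|S|}\phi_A(S)^2\frac{a(A)^2}{a(A\cup S)^2}\,dQ(S)\le1$.

*Proof.* We use downward induction on $|A|$. If $A$ is stable, take $S=\emptyset$.

Otherwise, draw $\Xi_A$ conditioned on $\mathcal E_A\cap\mathcal H_A$. Choose a nonempty $B\subseteq\Xi_A$ with probability proportional to $|a(A\cup B)|$. The conditioning event has probability above $\delta$, so by (6) the density $\psi$ of $B$ satisfies

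$$\psi(B)\le\frac{2|a(A\cup B)|}{\delta|a(A)|}\,\iota_A(B),\qquad\hat\psi(H)\le\kappa^{|H|}.\tag{8}$$

Draw $S'$ from $\phi_{A\cup B}$ and put $S=B\cup S'$. Property (i) is inherited. Property (ii) follows from

$$\hat\phi_A(H)\le\sum_{H'\subseteq H}\kappa^{|H'|}\big((D-|A|-1)\kappa\big)^{|H\setminus H'|}.$$

For (iii), we have $\phi_A(S)=\sum_{\emptyset\ne B\subseteq S}\psi(B)\phi_{A\cup B}(S\setminus B)$ and $\sum_{\emptyset\ne B\subseteq S}D^{-|B|}<2$. By Cauchy–Schwarz,

$$\phi_A(S)^2\le2\sum_{\emptyset\ne B\subseteq S}D^{|B|}\psi(B)^2\phi_{A\cup B}(S\setminus B)^2.$$

Integrate over $S\setminus B$ using the induction hypothesis. By (8), (7) and (3), the integral in (iii) is then at most

$$2\int(DK)^{|B|}\psi(B)^2\frac{a(A)^2}{a(A\cup B)^2}\,dQ\le\frac8{\delta^2}\Big[\Big(1+\frac{16D^2K\lambda}m\Big)^D-1\Big]\le1.\qquad\square$$

Suppose from now on that $\emptyset$ is unstable, and write $\phi=\phi_\emptyset$. This density is supported on nonempty stable patches.

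**Step 4: Stable patches give derivatives.** Truncate each list to $h$ candidates, filling a slot with a fixed example if it has no occupant among them. Given $X_0$ and the candidates' sources and examples, the background score is a function $p(u,b)$ of $2m+nh$ uniform bits. Each slot depends on at most $2h$ bits, so $p$ has degree at most $2Dh$.

Draw sets $R_1,\dots,R_{2D}$ of these bits as in Lemma 4. Let $\mathcal F$ be the event that the conclusion of that lemma holds and that every occupant is among the first $h$ candidates. When $|u|\geq m/2$, the second requirement fails with probability at most $n(7/8)^h$. Our choices of $h$ and $\varepsilon$ therefore give, unconditionally,

$$\mathbb P\big(\text{(4) holds and }\mathcal F\text{ fails}\big)\le\delta/15.\tag{9}$$

Return to conditioning on $\mathcal G$. In an i.i.d. list, the first successful entry is independent of the entries before it. Hence, given $u$, the inactive sources and the enabled candidates preceding the occupants are independent of the background and of $Z_0$.

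Let $\Gamma$ be the patch formed by those *first* candidates that are enabled and have an inactive source. Each slot independently joins $\Gamma$, with probability $1/(4m)$ for each of the $M$ inactive sources.

Consider a nonempty $A\subseteq\Gamma$ of size at most $D$, with examples in $\mathcal U$, whose members come from distinct sources. Let $J$ be the set of these sources. Activating $J$ overwrites some slots outside $A$. Given $A$ and its sources, this overwrite has exactly the law of $\Xi_A$, so we denote it by $\Xi_A$. Call such an $A$ *good* if:

- $\mathcal E_A$ holds and $\mathcal H_A$ fails; and
- no slot of $A$ has a second enabled candidate from $J$ before its occupant.

A stable $A$ is good with conditional probability at least $1-2\delta-2D^2/m$.

Let $A$ be good, with slots $i_1<\dots<i_k$ and corresponding sources $j_1,\dots,j_k$. When $u_{j_t}=0$, the function $p$ does not depend on $b_{i_t1}$. So only terms with all of $J$ active survive in the following derivative, and on $\mathcal F$,

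$$\Big(\prod_{t=1}^k\partial_{u_{j_t}}\partial_{b_{i_t1}}\Big)p=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}F(A'\cup\Xi_A)=\sum_{B\subseteq\Xi_A}a(A\cup B).$$

This has absolute value at least $|a(A)|/2$.

Call $A$ *visible* if, for every $t$, the bit $u_{j_t}$ belongs to $R_{2t-1}$ and the bit $b_{i_t1}$ belongs to $R_{2t}$. This has probability $\varepsilon^{2|A|}$. Summing the conclusion of Lemma 4 over even orders gives, on $\mathcal F$,

$$\sum_{A\text{ good, visible}}a(A)^2\le4D\,a(\emptyset)^2.\tag{10}$$

**Step 5: A second moment.** Define

$$Y=\sum_{A\text{ good, visible}}\varepsilon^{-2|A|}\phi(A).$$

Any given $k\le D$ slots of $\Gamma$ have distinct sources with probability at least $1-D^2/M$. Thus

$$\mathbb EY\ge(1-D^2/M)(1-2\delta-2D^2/m)\ge\tfrac12.$$

To bound $\mathbb EY^2$, write two good patches as $H\cup B$ and $H\cup B'$, where $H$ is their intersection. Shared sources define a partial matching between $B$ and $B'$. There are at most $\binom{D^2}t$ matchings of size $t$. Relative to $dQ(H)\,dQ(B)\,dQ(B')$, each matched pair $z,z'$ contributes three factors:

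- at most $1/M$, for sharing a source;
- $\Lambda(z,z')$, which is at most $\lambda$, because $z'$ is assigned to $z$ in $\Xi_{H\cup B}$ and $\mathcal E_{H\cup B}$ holds;
- at most $1/\varepsilon$, for a shared visibility requirement.

Each member of $H$ contributes at most $\varepsilon^{-2}$ for shared visibility requirements. By Lemma 5(ii) and (3),

$$\mathbb EY^2\le\Big(1+\frac\lambda{M\varepsilon}\Big)^{D^2}\int\varepsilon^{-2|H|}\hat\phi(H)^2\,dQ\le\Big(1+\frac\lambda{M\varepsilon}\Big)^{D^2}\Big(1+\frac{D\kappa}{\varepsilon^2}\Big)^D\le2.$$

On the other hand, Cauchy–Schwarz, (10) and Lemma 5(iii) give

$$\mathbb E[Y^2\mathbf 1_{\mathcal F}]\le4D\int\varepsilon^{-2|A|}\phi(A)^2\frac{a(\emptyset)^2}{a(A)^2}\,dQ\le\frac1{64}.$$

Therefore $\frac12\le\mathbb EY\le\frac18+\sqrt{2\,\mathbb P(\mathcal F^c\mid\mathcal G)}$. So $\mathbb P(\mathcal F^c\mid\mathcal G)>1/15$ whenever (4) holds and $\emptyset$ is unstable. Together with (9), this proves (5), and hence Theorem 1. $\square$

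## B Proof of Theorem 2

### B.1 The lower bound

We verify faintness with $\mathcal U=\{x:|\|x\|^2-T|\le\sqrt\rho\,T\}$. By (2), $\rho T/\log m\to\infty$. Given $x$, another series from the same source has law $\mathcal N(\rho x,(1-\rho^2)I_T)$. By Gaussian concentration, both $\bar P(\mathcal U^c)$ and, for $x\in\mathcal U$, the probability that this other series leaves $\mathcal U$ are $e^{-\Omega(\rho T)}$. This is *negligible*, meaning smaller than every fixed power of $1/m$.

Fix $\beta\in(0,1]$ and $j\le D$. At each time step, $j+1$ series from one source have covariance $I+A$, where $A$ has zero diagonal and off-diagonal entries $\rho$. Thus $\operatorname{tr}A=0$, $\operatorname{tr}A^2=j(j+1)\rho^2$ and $\|A\|=o(1)$.

By Gaussian integration, the measure $\Lambda^{1+\beta}\,d\bar P^{\otimes(j+1)}$ has total mass

$$\big[\det(I+A)^\beta\det(I-\beta A)\big]^{-T/2}=\exp\Big(\frac{\beta(1+\beta)+o(1)}4\,j(j+1)\rho^2T\Big).$$

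Once normalized, it is Gaussian with covariance $(I+A)(I-\beta A)^{-1}$ at each time step. The diagonal entries of this matrix all equal some $v=1+O(j\rho^2)$. The conditional moment $\mathbb E[\Lambda^\beta\mid X_0=x]$ is therefore the total mass multiplied by

$$v^{-T/2}\exp\big(\tfrac12(1-1/v)\|x\|^2\big),$$

which is $\exp(o(j\rho^2T))$ for $x\in\mathcal U$. Uniformly in $j\le D$ and $x\in\mathcal U$, we obtain

$$\mathbb E\big[\Lambda(x,X_1,\dots,X_j)^\beta\mid X_0=x\big]\le m^{j(\beta(1+\beta)\tau/2+o(1))}.$$

Take $\lambda=m^{1-\zeta}$. Since $y\mapsto y^\beta$ is subadditive and $\mathbb E\binom sj\le(2n/m)^j$, the sum in (1) exceeds $1$ with probability at most

$$\sum_{j=1}^Dm^{j(\alpha-\beta(1-\zeta)+\beta(1+\beta)\tau/2+o(1))}.\tag{11}$$

Elementary calculus gives

$$c(\alpha)=\sup_{0<\beta\le1}\frac{2(\beta-\alpha)}{\beta(1+\beta)}.$$

For $\alpha>0$ the maximizer is $\min\{1,\alpha+\sqrt{\alpha(1+\alpha)}\}$. If $\tau<c(\alpha)$, we can thus choose $\beta$ and $\zeta>0$ so that (11) is at most $m^{-\zeta}$. For small enough $\eta$ and $D\le m^\eta$, the model is then $(D,m^{1-\zeta},m^{-\eta})$-faint and Theorem 1 applies. $\square$

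### B.2 Counting committees

From here on $D$ is fixed. We condition on $m'$, which lies in $[m/2,2m]$ with high probability. Put

$$\theta=\sqrt{\frac{\log m}T}\to0,\qquad\mu=\sqrt{\frac{2\tau}{D+1}}=\lim\frac\rho\theta,\qquad t_0=\sqrt{\frac{4\alpha}{D+1}}.$$

Let $w_{ij}=\cos(X_i,X_j)/\theta$ and $e_{ij}=\cos(E_i,E_j)/\theta$, where $E_i$ is the noise in $X_i$.

Let $B\to\infty$ slowly. Except with negligible probability, all sources and noise vectors have squared norms within $B\theta T$ of $T$ and pairwise inner products at most $B\theta T$ in absolute value. Expanding $\langle X_i,X_j\rangle$ then gives, uniformly over pairs,

$$w_{ij}=\mu\,\mathbf 1\{i,j\text{ share a source}\}+e_{ij}+o(1).\tag{12}$$

For a fixed number $p$ of noise vectors, the matrix of cosines has density proportional to its determinant raised to the power $(T-p-1)/2$. Hence on bounded sets the joint density of the $e_{ij}$ is

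$$m^{-\sum_{i<j}e_{ij}^2/2+o(1)}.\tag{13}$$

We also use the standard bound $\mathbb E\,m^{ge_{ij}}\le m^{g^2/2}$, valid for all real $g$, which controls the tails.

Committees now have size exactly $D$. The *pairs* of $I$ are the $\binom{D+1}2$ pairs in $I\cup\{0\}$. A pair is *mixed* if its two series have different sources. A committee is *pure* if it has no mixed pair. We use two facts.

**Fact 1.** Fix $0\le t<t_0$ and $\xi>0$. With high probability, $m^{D\alpha-\binom{D+1}2t^2/2+o(1)}$ pure committees have $e_{ij}\in[t,t+\xi]$ on all their pairs.

Indeed, the test source has $m^{\alpha+o(1)}$ training examples, so (13) gives this as the mean. By rotation invariance, disjoint committees give independent events. Pairs of committees sharing $j\ge1$ members contribute $m^{-j\alpha+\binom{j+1}2t^2/2+o(1)}=o(1)$ to the variance divided by the squared mean. Chebyshev's inequality applies.

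**Fact 2.** The expected number of committees involving exactly $r\ge1$ sources other than the test source is at most $m^{r+D\alpha+o(1)}$. Each such committee has at least $r(D+1)/2$ mixed pairs.

The first claim follows by choosing the $r$ sources and then the members. The second holds because each of the $D+1$ series lies in at least $r$ mixed pairs.

### B.3 The upper bound when $\tau>c_{NN}(\alpha)$

Let $W_I$ be the minimum of $w_{ij}$ over the pairs of $I$. By Fact 1 and (12), some pure committee has $W_I\ge\mu+t_0-o(1)$ with high probability. When $\alpha=0$, any fixed pure committee will do, and one exists with high probability because $n/m\to\infty$.

Now consider committees with $r\ge1$ other sources and $W_I\ge\mu+t_0-\xi$. We have $\binom{D+1}2t_0^2/2=D\alpha$. By Fact 2 and (13), the expected number of these committees is at most $m$ raised to the power

$$r-\frac{r(D+1)}4\big((\mu+t_0)^2-t_0^2\big)+O(\xi)+o(1)=r\Big(1+\alpha-\big(\sqrt{\tau/2}+\sqrt\alpha\big)^2\Big)+O(\xi)+o(1).$$

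This exponent is negative for a small constant $\xi>0$. So with high probability, the best pure committee exceeds every impure one by at least $\xi/2$.

Let committee $I$ vote $\ell_{\min I}\,m^{gW_I}$. For a large constant $g$, the best pure committee outweighs all impure committees together, and the prediction is correct. This proves part (b) for $\alpha\le1/3$.

### B.4 The upper bound when $\alpha>1/3$

By ignoring late time steps, we may assume that $1-\alpha<\tau<2\alpha$. Then $\mu<t_0$. We count committees whose pairs all have $w_{ij}\in[2\mu,3\mu]$, with a correction that cancels correlations among impure committees.

Let $k=\lceil\log m/\sqrt{\log(1/\theta)}\rceil=o(\log m)$. Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,\mu]$, and define

$$\chi(w)=\mathbf 1_{[2\mu,3\mu]}(w)-\mathbf 1_{[0,\mu]}(w)\,m^{w^2/2}\sum_{j<k}P_j(w)\int_{2\mu}^{3\mu}P_j(y)\,m^{-y^2/2}\,dy.$$

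By construction,

$$\int\chi(w)P(w)\,m^{-w^2/2}\,dw=0\qquad\text{whenever }\deg P<k.\tag{14}$$

On $[0,3\mu]$ we have $|P_j|\le e^{O(k)}=m^{o(1)}$. Hence $|\chi(w)|\le\min\{1,m^{w^2/2-2\mu^2+o(1)}\}$.

Let committee $I$ vote $\ell_{\min I}\prod\chi(w_{ij})$, with the product taken over its pairs. Put $\Sigma=m^{D(\alpha-\tau/2)}$.

*Pure committees.* Apply Fact 1 with $t$ arbitrarily close to $\mu$ from above. With high probability, at least $\Sigma m^{-o(1)}$ pure committees vote exactly $\ell_0$. Every other nonzero pure vote has a pair with $w_{ij}\in[0,\mu]$. Such a pair carries a factor of at most $m^{-3\mu^2/2+o(1)}$, in place of the probability $m^{-\mu^2/2+o(1)}$ of lying in $[2\mu,3\mu]$. These other votes therefore have expected absolute total at most $\Sigma m^{-\mu^2+o(1)}$.

*Impure committees, diagonal terms.* By (12) and (13), in the expected square of a vote each unmixed pair costs $m^{-\mu^2/2+o(1)}$ and each mixed pair costs $m^{-2\mu^2+o(1)}$. By Fact 2, the expected sum of squared impure votes is at most

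$$\Sigma\max_{1\le r\le D}m^{r(1-3\tau/2)+o(1)}\le\Sigma^2m^{-\Omega(1)}.$$

Here we used $1-3\tau/2<\alpha-\tau/2$ and $\alpha-\tau/2>0$.

*Impure committees, cross terms.* Condition on the labels and on which series share a source. Let $I\ne I'$ be impure. Pick $i\in I\setminus I'$ and a mixed pair $\{i,j\}$ of $I$. This is not a pair of $I'$.

The Gram matrix of the $p\le2D+1$ series indexed by $I\cup I'\cup\{0\}$ is Wishart. Its inverse covariance parameter has $(i,j)$ entry zero, because the pair is mixed. Given all other entries, the $(i,j)$ entry therefore has density proportional to the determinant raised to the power $(T-p-1)/2$.

Suppose that all other $w$'s among these series are bounded by a constant $B$. By the Schur complement formula, the conditional density of $w_{ij}$ is

$$c_m\big(1-\theta^2(w-w_0)^2/\varsigma^2\big)^{(T-p-1)/2},$$

where $c_m=O(\sqrt{\log m})$, $w_0=O(\theta)$ and $\varsigma=1+O(\theta^2)$. Write this density as $m^{-w^2/2}G(w)$. Expanding the logarithm shows that $G$ is analytic and at most $m^{o(1)}$ in modulus on the complex disc $|w|\le\theta^{-1/4}$.

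By Cauchy's estimates, $G$ differs on $[0,3\mu]$ from a polynomial of degree less than $k$ by at most $m^{o(1)}(3\mu\theta^{1/4})^k$. This is negligible. By (14), so is the conditional mean of $\chi(w_{ij})$.

The bound $B$ fails with probability at most $m^{-(B-\mu)^2/2+o(1)}$, and $B$ may be arbitrarily large. Hence each of the at most $n^{2D}$ cross terms is negligible.

By Markov's inequality, the impure votes sum to at most $\Sigma m^{-\Omega(1)}$ in absolute value with high probability. The pure committees therefore decide the vote. $\square$

## C Proof of Theorem 3

We use the notation of Appendix B with $D=1$, so that $\mu=\sqrt\tau$ and $t_0=\sqrt{2\alpha}$. After rescaling, $\|X_i-X_0\|^2=2T-2\theta Tw_{0i}$. The nearest neighbor thus maximizes $w_{0i}$, and weighted majority voting with $\gamma=g\theta/2$ has weights proportional to $m^{gw_{0i}}$.

Appendix B.3 shows that both classifiers succeed when $\tau>c_{NN}(\alpha)$. This proves the first half of (a), and proves (b) for $\alpha\le1/3$.

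The $e_{0i}$ are i.i.d. By (12) and (13), the largest $w_{0i}$ from the test source is at most $\sqrt\tau+\sqrt{2\alpha}+o(1)$. The largest from the other sources is $\sqrt{2(1+\alpha)}+o(1)$. If $\tau<c_{NN}(\alpha)$, the nearest neighbor therefore comes from another source with high probability. That source's label is independent of $\ell_0$, which finishes (a).

Now let $1/3<\alpha\le1/2$ and $\tau>1-\alpha$. Take $g=\sqrt{1-\alpha}$, so that $g<\mu$ and $g<t_0$. By Fact 1 with $t=g$, the total weight $S_0$ of the test source satisfies, with high probability,

$$S_0^2\ge m^{2\alpha+2g\mu+g^2-o(1)}\ge m^{3-\alpha+\Omega(1)}.$$

Let $S_v$ be the total weight of another source $v$. By (12), the bound $\mathbb E\,m^{ge_{0i}}\le m^{g^2/2}$ and Markov's inequality, with high probability

$$\sum_vS_v^2\le m^{1+\alpha+2g^2+o(1)}+m^{1+2\alpha+g^2+o(1)}\le m^{3-\alpha+o(1)}.$$

The last step uses $\alpha\le1/2$. Given the series and their source assignments, the source labels are independent signs. By Chebyshev's inequality, the signed total of the other sources is $o(S_0)$ with high probability. $\square$

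## D Derivatives of Polynomials on the Hypercube

We prove Lemma 4. Write $x^i$ for $x$ with bit $i$ flipped, and let $\operatorname{sgn}(0)=1$. We use the following result.

**Theorem (OpenAI [14]).** If $p:\{0,1\}^N\to\mathbb R$ has degree at most $d$, and $x$ and $i$ are uniform and independent, then

$$\mathbb P\big(\operatorname{sgn}p(x)\ne\operatorname{sgn}p(x^i)\big)\le8d/\sqrt N.$$

It has two consequences.

*Ratios.* Let $F,G$ be positive polynomials of degree at most $2d$. Let $w$ be $\log(F/G)$ clipped to an interval of length $L$. Applying the theorem to $F-e^tG$ and integrating over $t$ gives

$$\mathbb E|w(x)-w(x^i)|\le16dL/\sqrt N.\tag{15}$$

*Directions.* Let $P$ be a nowhere-zero vector-valued polynomial of degree at most $d$. Obtain $y$ from $x$ by resampling each bit with probability $1/r$, where $r$ is a positive integer. Then

$$\mathbb E\Big\|\frac{P(x)}{\|P(x)\|}-\frac{P(y)}{\|P(y)\|}\Big\|\le\frac{8\pi d}{\sqrt r}.\tag{16}$$

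To see this, follow Peres [15] and generate $y$ by splitting the coordinates randomly into $2r$ blocks and flipping a random block. The theorem, applied on the cube of block flips, shows that $\langle\xi,P\rangle$ changes sign with probability at most $8d/\sqrt{2r}$ for every vector $\xi$. For standard Gaussian $\xi$, the probability of a sign change is the angle between $P(x)$ and $P(y)$ divided by $\pi$.

In the next two steps, $p$ is scalar and nowhere zero, and

$$g_i(x)=\frac{|p(x)-p(x^i)|}{|p(x)|+|p(x^i)|}.$$

**Step 1: Most flips barely change $p$.** We claim that for all $\eta>0$,

$$\mathbb E\,\#\{i:g_i(x)>\eta\}=O\big(d\sqrt{\log(2N)}\;N^{3/4}\eta^{-1/2}\big).\tag{17}$$

The claim is trivial unless $\eta\le1$ and $\eta\sqrt N\ge8$, so assume both. Let $j,i_1,i_2,\dots$ be independent uniform coordinates. Define vectors $J_0=p$ and $J_k=(J_{k-1},\sqrt N\,\partial_{i_k}J_{k-1})$, and put

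$$F_k=\|J_k\|^2=\sum_{S\subseteq[k]}N^{|S|}\Big(\Big(\prod_{t\in S}\partial_{i_t}\Big)p\Big)^2.$$

Let $w_k(x)$ be $\log(F_k(x^j)/F_k(x))$ clipped to $[-1,1]$.

Only sets with $|S|\le d$ contribute to $F_{k+1}$. By exchangeability of the $i_t$, we get $\mathbb E[1-F_k/F_{k+1}]\le d/(k+1)$. Let $j$ play the role of $i_{k+1}$. Except with probability $2d/(k+1)$, we then have $N\|\partial_jJ_k\|^2\le\|J_k\|^2$, and consequently $|w_k|\le4/\sqrt N\le\eta/2$.

Next we compare $w_k$ with $w_{k-1}$. Put $G(x)=F_{k-1}(x)+F_{k-1}(x^{i_k})$. The triangle inequality gives $1/3\le F_k/G\le2N+1$. By (15), flipping $j$ changes $\log(F_k/G)$ by $O(d\log(2N)/\sqrt N)$ in expectation.

The ratio $G(x^j)/G(x)$ is a weighted average of the corresponding ratios of $F_{k-1}$ at $x$ and at $x^{i_k}$. So its clipped logarithm lies between $w_{k-1}(x)$ and $w_{k-1}(x^{i_k})$. By (15), now with $i_k$ as the random coordinate, these two values differ by $O(d/\sqrt N)$ in expectation. Thus

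$$\mathbb E|w_k-w_{k-1}|=O\big(d\log(2N)/\sqrt N\big).$$

If $g_j(x)>\eta$, then either flipping $j$ changes the sign of $p$ or $|w_0|\ge\eta$. Telescoping and Markov's inequality give

$$\mathbb P(g_j>\eta)\le\frac{8d}{\sqrt N}+\frac{2d}{k+1}+O\Big(\frac{kd\log(2N)}{\eta\sqrt N}\Big).$$

Taking $k=\lfloor(\eta\sqrt N/\log(2N))^{1/2}\rfloor$ proves (17).

**Step 2: One derivative.** Let $R$ contain each coordinate independently with probability $\varepsilon$, and define

$$\nu_x(i)=\mathbb E_R\,\frac{\mathbf 1\{i\in R\}\,(\partial_ip(x))^2}{p(x)^2+\sum_{j\in R}(\partial_jp(x))^2}.$$

Then $\sum_i\nu_x(i)\le1$. Since $(2|p|+|\partial_ip|)^2\le5(p^2+(\partial_ip)^2)$, we also have $\nu_x(i)\le5\varepsilon g_i(x)^2$.

Let $y$ be uniform. Obtain $x$ from $y$ by resampling a random set $U$ that contains each coordinate with probability $1/r$. Applying (16) to $(p,(\partial_ip)_{i\in R})$ for each $R$ gives $\mathbb E\sum_i|\nu_x(i)-\nu_y(i)|\le16\pi d/\sqrt r$. Hence

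$$\mathbb E\sum_i\nu_y(i)\le\frac{16\pi d}{\sqrt r}+\mathbb E\sum_i\min\{\nu_y(i),5\varepsilon g_i(x)^2\}.\tag{18}$$

Fix $y$. For $l\ge1$ let $I_l=\{i:2^{-l}<\nu_y(i)\le2^{1-l}\}$, so that $|I_l|\le\min\{2^l,N\}$. Put $\eta_l=\varepsilon^{-1/4}2^{-l/2}$. For $i\in I_l$, the minimum in (18) is at most

$$5\sqrt\varepsilon\,\nu_y(i)+2^{1-l}\,\mathbf 1\{g_i(x)>\eta_l\}.$$

The quantity $g_i(x)$ does not depend on bit $i$, so it is independent of the event $i\in U$. Applying (17) on the subcube with free coordinates $I_l\cap U$, and then Jensen's inequality, gives

$$\mathbb E\,\#\{i\in I_l:g_i>\eta_l\}=r\,\mathbb E\,\#\{i\in I_l\cap U:g_i>\eta_l\}=O\big(d\sqrt{\log(2N)}\;r^{1/4}|I_l|^{3/4}\varepsilon^{1/8}2^{l/4}\big).$$

Since $\sum_l(|I_l|2^{-l})^{3/4}=O(\log(2N))$, the right side of (18) is

$$O\big(dr^{-1/2}+\sqrt\varepsilon+d\,r^{1/4}\varepsilon^{1/8}\log^{3/2}(2N)\big).$$

Take $r=\lceil\varepsilon^{-1/6}\rceil$. The left side of (18) is at least half of the following probability, so

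$$\mathbb P\Big(\sum_{i\in R}(\partial_ip(x))^2>p(x)^2\Big)=O\big(d\,\varepsilon^{1/12}\log^{3/2}(2N)\big).\tag{19}$$

The inequality inside the probability is strict. Perturbing $p$ by a small constant therefore extends (19) to polynomials with zeros.

**Step 3: Higher derivatives.** Bound (19) also holds for a vector-valued polynomial $P$, with squared norms in place of squares. Indeed, let $p=\langle\xi,P\rangle$ for standard Gaussian $\xi$. Whenever $\sum_{i\in R}\|\partial_iP\|^2>\|P\|^2$, the quantity $\sum_{i\in R}(\partial_ip)^2-p^2$ is a quadratic form in $\xi$ with positive mean.

A centered Gaussian quadratic form $W$ satisfies $\mathbb EW^4\le15(\mathbb EW^2)^2$, and Hölder's inequality then gives $\mathbb P(W\ge0)\ge1/60$. So the vector-valued event has probability at most $60$ times the bound in (19).

Finally, for each $j\le k$, condition on $R_1,\dots,R_{j-1}$. Apply the vector-valued bound with $R=R_j$ to the vector of derivatives of $p$ indexed by $R_1\times\dots\times R_{j-1}$. By a union bound over $j$, each sum in Lemma 4 is at most the previous one, and the first is at most $p(x)^2$, except with the stated probability. $\square$
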